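# The Price of Strong Convergence for Variational Inequality Problems in Infinite-Dimensional Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchoring terms are added to extragradient methods to obtain strong convergence, and inertial terms are added to gain speed. We prove that, in a separable infinite-dimensional Hilbert space, no modification can guarantee strong convergence and always retain the speed of the original method. Consider any deterministic method that uses operator values and projections onto the feasible set and converges strongly on every solvable monotone Lipschitz variational inequality. For every positive sequence $\varphi_n\to0$ we construct a problem on which the subgradient extragradient method converges quadratically from every starting point, while the given method, after $n$ projections, is at distance at least $\varphi_n$ from the solution set for all large $n$. For randomized methods the bound holds, for each large $n$, with any prescribed probability less than one. The constant in the quadratic estimate depends on the starting point, and the solution is not unique. We show that both features are necessary.

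*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H09, 65K15.

*Keywords.* Subgradient extragradient method; Variational inequality; Strong convergence; Rate of convergence; Lower bound.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $P_C$ is the metric projection onto a nonempty closed convex set $C\subset H$, and $d(x,C)=\|x-P_Cx\|$. Given a monotone and $L$-Lipschitz mapping $G:H\to H$, the variational inequality problem is to

$$\text{find } p\in C \text{ such that } \langle Gp,w-p\rangle\ge0\quad\text{for all } w\in C. \tag{1}$$

We write $\Gamma=VI(C,G)$ for its solution set. Building on the extragradient method of Korpelevič [10], Censor, Gibali and Reich [6] proposed the subgradient extragradient method $v_{n+1}=Sv_n$, where

$$\begin{cases} y=P_C(v-\tau Gv),\\ W=\{w\in H:\langle v-\tau Gv-y,w-y\rangle\le0\},\\ Sv=P_W(v-\tau Gy).\end{cases} \tag{2}$$

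If $0<\tau<1/L$ and $\Gamma\ne\emptyset$, then $\|Sv-p\|\le\|v-p\|$ for $p\in\Gamma$, and $\{v_n\}$ converges weakly to a solution. Iterations of this kind need not converge in norm, as the examples of Güler [8] and Hundal [9] show; see also [5]. This has led to many strongly convergent modifications, among them [2, 15] and the following.

**Theorem 1.1.** (Kraikaew and Saejung [11]) *Let $0<\tau<1/L$ and $\Gamma\neq\emptyset$. If $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then the sequence*

$$h_{n+1}=\alpha_nh_0+(1-\alpha_n)Sh_n \tag{3}$$

*converges strongly to $P_\Gamma h_0$.*

With the aim of faster convergence, Thong and Hieu [16] added an inertial term to (2). Ugwunnadi, Motsa, Khan and Abbas [17] pursued both aims together. They combined an anchor with the modified inertial term $\theta_n(x_{n-1}-x_n)$, and also required the solution to be a common fixed point of infinitely many demimetric mappings.

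The numerical example in [17] shows a tension between the two aims. Its operator is strongly monotone and (2) converges linearly, yet the reported errors decrease only like $1/n$. One may hope that a better choice of inertia, anchors or restarts would remove this loss. We therefore ask:

*Is there a method that always converges strongly, and that is fast on those problems on which (2) is fast?*

We show that there is none when $H$ is separable and infinite-dimensional, among deterministic or randomized methods that learn about the problem through $G$ and $P_C$. Every strongly convergent method is arbitrarily slow on some problem on which (2)-iterates converge *quadratically from every starting point and for every step size* (Theorem 3.1). Speed is measured by the distance to $\Gamma$, and the problem depends on the method and on the prescribed slow rate. The same obstruction holds for fixed point problems and smooth convex minimization (Corollary 3.4). The loss is avoidable if the convergence of (2) has a power rate that is uniform on bounded sets, or has a power rate and the solution is unique (Theorem 3.5).

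The examples in [5, 8, 9] concern particular iterations, as do the rates for anchored methods under error bounds in [1]. Results on arbitrarily slow convergence [4] and on noncomputable rates [14] exhibit problems that are difficult for the unmodified iteration as well. In Theorem 3.1 the unmodified iteration is fast, and the slowness is caused by the guarantee of strong convergence itself. We know of no earlier result of this kind.

The proof adapts several known devices: the resisting oracle [13], rotation by many small projections [9], the finite injury argument of recursion theory [7], and the sparsity produced by a sum of Euclidean norms [18].

## 2. Preliminaries

**Lemma 2.1.** ([3]) *Let $K\subset H$ be nonempty, closed and convex.*

(i) *A point $y\in K$ equals $P_Kx$ if and only if $\langle x-y,w-y\rangle\le0$ for all $w\in K$. The mapping $P_K$ is firmly nonexpansive.*

(ii) *If closed convex sets $K_n$ decrease to $K$, then $P_{K_n}x\to P_Kx$.*

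(iii) *Let $K=\{w:F_j(w)\le0,\ 1\le j\le m\}$, where the $F_j$ are continuous, convex and all negative at some common point. If $y=P_Kx$, then $x-y\in\sum_j\lambda_j\partial F_j(y)$ for some $\lambda_j\ge0$ with $\lambda_jF_j(y)=0$.*

Our lower bound needs only a constant operator. Fix a unit vector $e$ and let $G\equiv e$. Then $VI(C,e)$ is the set of minimizers of $r(x):=\langle x,e\rangle$ on $C$. Every $\tau>0$ is admissible, and both (2) and the extragradient method reduce to

$$v_{n+1}=P_C(v_n-\tau e). \tag{4}$$

**Definition 2.2.** Let $H$ be separable. A *method* consists of a probability space $(\Omega,\mathbb P)$ and measurable mappings $\Phi_n:\Omega\times H^{n-1}\to H$ and $\Psi_n:\Omega\times H^n\to H$. Applied to a set $C$, it generates queries, answers and outputs

$$a_n=\Phi_n(\omega,y_1,\dots,y_{n-1}),\qquad y_n=P_Ca_n,\qquad x_n=\Psi_n(\omega,y_1,\dots,y_n).$$

It is *deterministic* if $\Omega$ is a single point. It is *strongly convergent* if $\{x_n\}$ almost surely converges in norm whenever $VI(C,e)\ne\emptyset$.

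Thus $n$ counts projections onto $C$. All other computations are free, including inertial terms of any length, adaptive parameters and projections onto known half-spaces. An algorithm with several projections per iteration is included by repeating its latest iterate.

We say that $\{v_n\}$ *converges quadratically* to $v$ if $v_n\to v$ and there is $K$ with $\|v_{n+1}-v\|\le K\|v_n-v\|^2$ for all $n$. The last part of the next lemma is a standard growth argument; compare [12].

**Lemma 2.3.** *Suppose that $C\subset\{r\ge0\}$ and $\Gamma=C\cap\{r=0\}\ne\emptyset$. Let $\{v_n\}$ satisfy (4) and put $r_n=r(v_n)$. Then*

$$\langle v_n-v_{n+1},w-v_{n+1}\rangle\le\tau\,(r(w)-r_{n+1})\qquad(w\in C), \tag{5}$$

$$\|v_n-v_{n+1}\|^2\le\tau(r_n-r_{n+1})\qquad\text{if } v_n\in C. \tag{6}$$

*Moreover, $r_n\to0$, and $\|v_n-p\|$ is nonincreasing for each $p\in\Gamma$. If $d(v_n,\Gamma)=O(r_n^{2/3})$, then $\{v_n\}$ converges quadratically to a point of $\Gamma$.*

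*Proof.* Lemma 2.1(i) gives (5), and the choice $w=v_n$ gives (6). The choice $w=p\in\Gamma$ gives

$$\|v_{n+1}-p\|^2+\|v_n-v_{n+1}\|^2+2\tau r_{n+1}\le\|v_n-p\|^2,$$

which proves the next two assertions. With $d_n=d(v_n,\Gamma)$, it also gives $\|v_n-v_{n+1}\|\le d_n$ and $\|v_m-v_n\|\le2d_n$ for $m\ge n$.

Under the last hypothesis $d_n\to0$, so $v_n\to v\in\Gamma$ and $d_n\le\|v_n-v\|\le2d_n$. Taking $w=P_\Gamma v_{n+1}$ in (5) yields $\tau r_{n+1}\le d_nd_{n+1}$. Hence $d_{n+1}^{3/2}=O(d_nd_{n+1})$, that is, $d_{n+1}=O(d_n^2)$. □

## 3. Main Results

**Theorem 3.1.** *Let $H$ be separable and infinite-dimensional, let $\{\varphi_n\}$ be a positive sequence tending to zero, and let $\delta\in(0,1)$. For every strongly convergent method there is a closed convex set $C\subset H$ with $\Gamma=VI(C,e)\neq\emptyset$ such that:*

(i) *for every $v_0\in H$ and every $\tau>0$, the subgradient extragradient sequence (4) converges quadratically to a point of $\Gamma$, with a constant that may depend on $v_0$ and $\tau$;*

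(ii) *for all sufficiently large $n$, the outputs of the method satisfy*

$$\mathbb P\big(d(x_n,\Gamma)\ge\varphi_n\big)\ge1-\delta.$$

*In particular, a deterministic method satisfies $d(x_n,\Gamma)\ge\varphi_n$ for all sufficiently large $n$.*

The set $C$ is defined by infinitely many constraints, each so weak that the method notices it only after a long delay. A sequence (4) that is delayed by them moves into a region where all later constraints hold, and from then on it converges quickly. Whenever the method approaches that region, we rotate the region into a new direction. Strong convergence forces the method to give up the pursuit of each rotating direction after finitely many rotations.

We first describe a family of sets, then prove (i) for them, and finally select one against the given method.

### The sets

Write $H=\mathbb R\oplus\mathbb R\oplus E$, with points $(r,t,z)$ and $e=(1,0,0)$, where

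$$E=\mathbb Re_0\oplus E_1\oplus E_2\oplus\cdots,\qquad \|e_0\|=1.$$

Each *block* $E_k$ contains an orthonormal sequence $f_{k,0},f_{k,1},\dots$ whose orthogonal complement in $E_k$ is infinite-dimensional. Let $Q_k$ be the orthogonal projection onto $E_k$, and put

$$\varepsilon_k=2^{-4^k},\qquad\sigma_k=1+\frac1k,\qquad\beta=\frac1{24},\qquad \chi(z)=\langle z,e_0\rangle-\beta\sum_{k\ge1}\|Q_kz\|.$$

The function $\chi:E\to[-\infty,\infty)$ is concave and upper semicontinuous. Note that $\varepsilon_{k+1}=\varepsilon_k^4$.

A *schedule* is an infinite sequence of the two operations below, in which all blocks are opened, in the order $1,2,\dots$. Each operation appends affine functions, called *cuts* of the block concerned, to a single list $\ell_1,\ell_2,\dots$. An opened block has a *pointer*, and is *live* until it is discarded.

**Opening block $k$.** Choose a unit vector $b_k\in E_k$ orthogonal to all $f_{k,l}$. Using the present pointers, define

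$$g_k=\sum_{i<k,\ i\text{ live}}\frac{8}{\varepsilon_i}\,(\text{pointer of block } i),\qquad \psi_k(z)=\varepsilon_k\big(\sigma_k-\langle z,g_k\rangle\big).$$

Append the two cuts

$$\psi_k(z)-\langle z,b_k+f_{k,0}\rangle,\qquad \psi_k(z)-\langle z,b_k\rangle. \tag{7}$$

Their indices are denoted by $j_k$ and $j_k+1$, so that $j_k\ge k$. The pointer of the block is $f_{k,0}$.

**Turning a live block $k$ with pointer $f_{k,l-1}$.** Append, in order, the cuts

$$\langle z,\ \sin\alpha\, f_{k,l-1}-\cos\alpha\, f_{k,l}\rangle,\qquad \alpha=\frac{i\pi}{2^{l+3}},\quad i=1,\dots,2^{l+2}. \tag{8}$$

Change the pointer to $f_{k,l}$, and discard every live block with index greater than $k$.

We have $\|g_k\|\le16\varepsilon_k^{-1/4}$ and $g_1=0$. It follows that every cut is $2$-Lipschitz and satisfies $\ell_j(z)\le1+2\|z\|$. No cut depends on $\langle z,e_0\rangle$. A cut with $j<j_k$ depends only on the blocks preceding $k$.

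In addition to a schedule, take numbers $\rho_j$ with

$$\rho_0=1,\qquad 0<\rho_j\le\rho_{j-1}^2\varepsilon_j^4, \tag{9}$$

and nested compact intervals $I_1\supset I_2\supset\cdots$ whose intersection is a point $t^*$. Define

$$Z(r)=\big\{z\in E:\ \chi(z)\ge0,\ \ \ell_j(z)\le\varepsilon_j^2\chi(z)+r\rho_j^{-2}\ \text{ for all } j\big\}, \tag{10}$$

$$C=\big\{(r,t,z):\ z\in Z(r),\ \ r\ge\sigma_n\,d(t,I_n)^{3/2}\ \text{ for all } n\big\}. \tag{11}$$

We call the inequality in (10) that contains $\ell_j$ *constraint $j$*.

The set $C$ is closed and convex, and $r\ge|t-t^*|^{3/2}$ on $C$. It contains

$$p^*=\Big(0,\ t^*,\ \sum_k2\varepsilon_k(b_k+\beta e_0)\Big),$$

because $\chi$ vanishes and all cuts are nonpositive at this point. Thus $\Gamma=C\cap\{r=0\}\ne\emptyset$, and Lemma 2.3 applies. For fixed $r$ the set $C$ is a product. Therefore a sequence $v_n=(r_n,t_n,z_n)$ generated by (4) satisfies

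$$z_{n+1}=P_{Z(r_{n+1})}z_n. \tag{12}$$

We shall repeatedly use two consequences of the definitions.

(F1) If $\chi(z)\ge0$, $\rho_j(1+2\|z\|)<1$ and $r\ge\rho_j$, then all constraints $i\ge j$ hold strictly.

(F2) If $r\le\rho_j$ and $i<j$, then $r\rho_i^{-2}\le\varepsilon_j^4$.

### Convergence from every starting point

**Lemma 3.2.** *Let $r>0$, $\chi(z)\ge0$ and $z'=P_{Z(r)}z\ne z$. Then $Q_kz'=0$ for all sufficiently large $k$.*

*Proof.* By (F1), $z$ violates only finitely many constraints. Hence $z+\lambda e_0\in Z(r)$ for some $\lambda>0$. Lemma 2.1(i) gives $\|z-z'\|^2\le\lambda\mu$, where $\mu=\langle z'-z,e_0\rangle$. Thus $\mu>0$.

Put $z''=z'-Q_kz'-\beta\|Q_kz'\|e_0$. Then $\chi(z'')=\chi(z')$, $\|z''\|\le2\|z'\|$, and $\ell_j(z'')=\ell_j(z')$ for $j<j_k$. By (F1), $z''\in Z(r)$ for large $k$. For such $k$,

$$0\ge\langle z-z',z''-z'\rangle\ge\|Q_kz'\|\big(\beta\mu-\|Q_kz\|\big).$$

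Since $Q_kz\to0$, the conclusion follows. □

**Lemma 3.3.** *If every block is turned only finitely many times, then the set (11) has property (i) of Theorem 3.1.*

*Proof.* Fix $v_0$ and $\tau$. We consider two cases.

**Case 1.** Suppose that $r_n=0$ for some $n\ge1$, or that $z_n=z_1$ for all $n\ge1$. In the first event the sequence is eventually constant. In the second, $r_n\to0$ implies $(0,t^*,z_1)\in\Gamma$. Then $d(v_n,\Gamma)\le r_n+r_n^{2/3}$, and Lemma 2.3 applies.

**Case 2.** Otherwise, (12) and Lemma 3.2 give $n_0\ge2$ such that $r_{n_0}>0$ and $z_{n_0}$ has only finitely many nonzero blocks.

Call a block *permanent* if it is never discarded. No earlier block is turned after a permanent block has been opened. Block $1$ is permanent. If $k$ is permanent, let $k'$ be the first block opened after the opening and all the turns of $k$. When $k'$ is opened, no block between $k$ and $k'$ is live. Hence $k'$ is permanent, and

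$$g_{k'}=g_k+8\varepsilon_k^{-1}f,\qquad g_m-g_{k'}\in\bigoplus_{i\ge k'}E_i\quad(m\ge k'), \tag{13}$$

where $f$ is the final pointer of $k$. In particular, there are infinitely many permanent blocks.

Put $R=\|p^*\|+\|v_{n_0}-p^*\|$. Choose a permanent block $k$ so large that

$$Q_mz_{n_0}=0\quad(m\ge k),\qquad \rho_{j_k}<r_{n_0},\qquad\rho_{j_k}(1+2R)<1.$$

Write $\varepsilon=\varepsilon_k$ and $J=j_{k'}$. In Steps 1–4 the constants in $O(\cdot)$ depend only on $R$ and $\tau$.

Define $Z'(r)$ and $C'\supset C$ by keeping only the constraints $j<J$ in (10). Until Step 5, let $(r_n,t_n,z_n)$, $n\ge n_0$, denote the sequence (4) **for $C'$**, started at $v_{n_0}$. By Lemma 2.3, it is bounded by $R$, and $r_n$ decreases to zero.

The orthogonal projection onto $E'=\mathbb Re_0\oplus\bigoplus_{m<k'}E_m$ maps $Z'(r)$ into itself. Hence (12) shows that $z_n\in E'$ for all $n\geq n_0$. We claim that, if $k$ is large enough,

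$$r_n\le\rho_J\quad\Longrightarrow\quad\langle z_n,g_{k'}\rangle\ge\sigma_{k+1}. \tag{14}$$

*Step 1: arrival at block $k$.* Put $\rho=\rho_{j_k}$ and $Q=\sum_{m\ge k}Q_m$. Let $N>n_0$ be the first index with $r_N\le\rho$. By (F1),

$$w=\big(\max\{r_{n+1},\rho\},\ t_{n+1},\ z_{n+1}-Qz_{n+1}\big)\in C'.$$

If $Qz_n=0$, then (5) and $r_n\ge r_{n+1}$ give

$$\|Qz_{n+1}\|^2\le\tau\max\{\rho-r_{n+1},0\}.$$

Thus $Qz_n=0$ for $n_0\le n<N$, and $\|Qz_N\|\le\sqrt{\tau\rho}=O(\varepsilon^2)$.

*Step 2: the remaining motion is small.* Put $\tilde z=z_N-Qz_N$, $s_m=\max\{\psi_m(\tilde z),0\}$ and $s=s_k$. Then $s_m=O(\varepsilon_m^{3/4})$ and $s=\max\{\psi_k(z_N),0\}$. Consider

$$\hat z=\tilde z+\sum_{k\le m<k'}s_m(b_m+\beta e_0)+\varepsilon^2e_0.$$

We have $\chi(\hat z)\ge\chi(z_N)+\varepsilon^2$. For $j<j_k$, (F2) gives

$$\ell_j(\hat z)=\ell_j(z_N)\le\varepsilon_j^2\chi(z_N)+\varepsilon_{j_k}^4\le\varepsilon_j^2\chi(\hat z).$$

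The cuts with $j_k\le j<J$ belong to the blocks $k,\dots,k'-1$, and by (7) and (8) they are nonpositive at $\hat z$. So $\hat z\in Z'(0)$, and $\|z_n-\hat z\|$ is nonincreasing by (12). For $n\ge N$ we obtain

$$\|z_n-z_N\|\le\Delta:=2\|z_N-\hat z\|\le3s+O(\varepsilon^2).$$

In particular $\Delta=O(\varepsilon^{3/4})$, and therefore

$$|\langle z_n-z_N,g_k\rangle|=O(\varepsilon^{1/2}),\qquad|\psi_k(z_n)-\psi_k(z_N)|=O(\varepsilon^{3/2}). \tag{15}$$

*Step 3: the motion inside block $k$.* On $E'$ the function $\chi$ is continuous, and a large multiple of $e_0$ satisfies all the inequalities defining $Z'(r)$ strictly. Lemma 2.1(iii) gives

$$z_{n+1}-z_n=-\sum_{j<J}\lambda_{j,n}\nabla\ell_j+\mu_n\Big(e_0-\beta\sum_{m<k'}w_{m,n}\Big), \tag{16}$$

where $\lambda_{j,n},\mu_n\ge0$, $w_{m,n}\in E_m$ and $\|w_{m,n}\|\le1$. Here $\lambda_{j,n}=0$ unless constraint $j$ is an equality at time $n+1$.

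Taking inner products with $e_0$ and summing gives $\sum_{n\ge N}\mu_n\le\Delta$. Doing the same with $b_m$ gives

$$\sum_{n\ge N}(\lambda_{j_m,n}+\lambda_{j_m+1,n})\le2\Delta\qquad(k<m<k').$$

These opening cuts are the only cuts of other blocks whose gradients can have a component in $E_k$. That component has norm at most $16\varepsilon_m^{3/4}$.

List the cuts of block $k$ as $j(1)<\dots<j(M)$. Put $\nu_i=-Q_k\nabla\ell_{j(i)}$ and $\zeta_n=Q_kz_n$. Applying $Q_k$ to (16), we get

$$\zeta_{n+1}=\zeta_n+\xi_n+\sum_{i=1}^M\lambda_{j(i),n}\nu_i,\qquad \sum_{n\ge N}\|\xi_n\|\le\beta\Delta+O(\varepsilon^3)\le\frac s8+O(\varepsilon^2). \tag{17}$$

*Step 4: comparison with successive projections.* Let $\bar s=\max\{0,\sup_{n\ge N}\psi_k(z_n)\}\ge s$. Put $c_1=c_2=\bar s$ and $c_i=0$ for $i>2$, and define

$$H_i=\{\zeta\in E_k:\langle\nu_i,\zeta\rangle\ge c_i\},\qquad q_0=0,\qquad q_i=P_{H_i}q_{i-1}.$$

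Then $q_1=\frac{\bar s}2(b_k+f_{k,0})$ and $q_2=\bar sb_k+\frac{\bar s}2f_{k,0}$. The point corresponding to the cut (8) is

$$q_i=\bar sb_k+\frac{\bar s}{2}\Pi_i\,(\cos\alpha\,f_{k,l-1}+\sin\alpha\,f_{k,l}),$$

where $\Pi_i$ is the product of the cosines of the angular increments so far. Thus

$$\Pi_i\ge1-\sum_{l\ge1}2^{l+2}\cdot\frac12\Big(\frac{\pi}{2^{l+3}}\Big)^2=1-\frac{\pi^2}{32}>\frac12.$$

These formulas show that

$$q_i\in H_1\cap\dots\cap H_i,\qquad\langle q_M,f\rangle\ge s/4. \tag{18}$$

At time $n\ge N$, constraint $j(i)$ reads $\langle\nu_i,\zeta_n\rangle\ge c_i-\eta_{i,n}$, where

$$\eta_{i,n}=r_n\rho_{j(i)}^{-2}+\varepsilon_{j(i)}^2\chi(z_n)+\mathbf 1_{\{i\le2\}}\big(\bar s-\psi_k(z_n)\big)\ge0.$$

Let $Y_{i,n}$ be the intersection of the first $i$ of these enlarged half-spaces. By (17) and Lemma 2.1(i),

$$\zeta_{n+1}=P_{Y_{i,n+1}}(\zeta_n+\xi_n) \tag{19}$$

whenever the multipliers of $j(i+1),\dots,j(M)$ vanish. In particular, (19) always holds for $i=M$, and so

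$$\|\zeta_{n+1}-q_M\|\le\|\zeta_n-q_M\|+\|\xi_n\|. \tag{20}$$

Put $j(M+1)=J$, and let $n_i$ be the first index with $r_{n_i}\le\rho_{j(i)}$. Thus $N=n_1\le\dots\le n_{M+1}$. We show that

$$\|\zeta_n-q_M\|\le s/8+O(\varepsilon^{3/2})\qquad(n\ge n_{M+1}). \tag{21}$$

If $\bar s=0$, then $q_M=0$, and (21) follows from Step 1, (17) and (20). Assume $\bar s>0$. By (15), $\bar s-\psi_k(z_n)=O(\varepsilon^{3/2})$ for $n\ge N$.

Let $\Sigma_i$ be the segment $[q_{i-1},q_i]$. It lies in $H_1\cap\dots\cap H_{i-1}$. The projection onto an enlargement of $H_i$ maps $\Sigma_i$ into itself, and hence so does $P_{Y_{i,n+1}}$. For $n_i\le n<n_{i+1}-1$, (F1) permits the use of (19), which gives

$$d(\zeta_{n+1},\Sigma_i)\le d(\zeta_n,\Sigma_i)+\|\xi_n\|.$$

If $n_{i+1}>n_i$, the step that ends at time $n_{i+1}$ has length at most $\sqrt{\tau\rho_{j(i)}}=O(\varepsilon_{j(i)}^2)$, by (6).

Since $P_{H_i}$ maps $\Sigma_i$ to $q_i$, every $\zeta\in E_k$ satisfies $\|\zeta-q_i\|\le d(\zeta,H_i)+d(\zeta,\Sigma_i)$. Also $d(\zeta_{n_{i+1}},H_i)\le\eta_{i,n_{i+1}}$, and we estimate this number using (F2) and $\chi(z_n)\le R$. Altogether,

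$$\|\zeta_{n_{i+1}}-q_i\|\le\|\zeta_{n_i}-q_{i-1}\|+\sum_{n_i\le n<n_{i+1}}\|\xi_n\|+O(\varepsilon_{j(i)}^2)+\mathbf 1_{\{i\le2\}}O(\varepsilon^{3/2}).$$

We sum over $i$, noting that $\sum_i\varepsilon_{j(i)}^2\le2\varepsilon^2$. Together with Step 1, (17) and (20), this proves (21).

By (18) and (21), $\langle z_n,f\rangle\ge s/8-O(\varepsilon^{3/2})$ for $n\ge n_{M+1}$. Now (13) and (15) give

$$\langle z_n,g_{k'}\rangle\ge\langle z_N,g_k\rangle+\frac s\varepsilon-O(\varepsilon^{1/2})\ge\sigma_k-O(\varepsilon_k^{1/2}).$$

Since $\sigma_k-\sigma_{k+1}=1/(k(k+1))$, the claim (14) holds for every sufficiently large permanent $k$. Fix such a $k$.

*Step 5: the omitted constraints are never violated.* If $r_n>\rho_J$, all constraints $j\ge J$ hold by (F1). Suppose that $r_n\le\rho_J$. Every cut $j\ge J$ belongs to a block $m\ge k'$. By (13), (14) and $z_n\in E'$, we have $Q_mz_n=0$ and $\psi_m(z_n)\le0$. Hence $\ell_j(z_n)\le0$.

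The sequence generated with $C'$ therefore stays in $C$. Since $C\subset C'$, it coincides with the original sequence for $n\ge n_0$. Finally,

$$\big(0,\ t^*,\ z_n+r_n\rho_J^{-2}\varepsilon_J^{-2}e_0\big)\in VI(C',e),$$

so $d(v_n,VI(C',e))=O(r_n^{2/3})$ as $n\to\infty$. Lemma 2.3, applied to $C'$, gives quadratic convergence. The limit lies in $C\cap\{r=0\}=\Gamma$. □

### Proof of Theorem 3.1

Choose positive integers $M_1<M_2<\cdots$ such that

$$\varphi_n\le\varepsilon_{k+1}/8\qquad(n>M_k). \tag{22}$$

We construct a schedule, the numbers $\rho_j$ and the intervals $I_n$ while simulating the method. The simulated queries, answers and outputs $\tilde a_n,\tilde y_n,\tilde x_n$ are random, but all our choices are deterministic. Put $I_0=[-1,1]$. Stage $n$ has two parts.

**(a) Answering the query.** Let $\tilde a_n=\Phi_n(\omega,\tilde y_1,\dots,\tilde y_{n-1})$. Choose $c$ in the interior of $I_{n-1}$ such that $t(\tilde a_n)\ne c$ almost surely. For $\mu\ge0$, let $C(\mu)$ be defined as in (11) by the cuts made so far and the intervals

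$$I_1,\ \dots,\ I_{n-1},\ [c-\mu,c+\mu].$$

Put $y(\mu)=P_{C(\mu)}\tilde a_n$.

If $t(y(0))=c$, then $y(0)+(2|u|^{3/2},u,0)\in C(0)$ for every real $u$. Lemma 2.1(i), with $u\to0$ from both sides, then forces $t(\tilde a_n)=c$. Thus, almost surely, $t(y(0))\ne c$ and

$$r(y(0))\ge\sigma_n|t(y(0))-c|^{3/2}>\sigma_{n+1}|t(y(0))-c|^{3/2}.$$

By Lemma 2.1(ii), $y(\mu)\to y(0)$ as $\mu\downarrow0$. We can therefore choose $\mu\in(0,1/n)$ with $I_n:=[c-\mu,c+\mu]\subset I_{n-1}$, and then $\gamma_n>0$, so that the answer $\tilde y_n:=y(\mu)$ satisfies

$$r(\tilde y_n)>\sigma_{n+1}\big(|t(\tilde y_n)-c|+\mu\big)^{3/2},\qquad r(\tilde y_n)\ge\gamma_n^2(1+2\|\tilde y_n\|) \tag{23}$$

on an event $A_n$ of probability at least $1-2^{-n-2}\delta$. Put

$$\tilde x_n=\Psi_n(\omega,\tilde y_1,\dots,\tilde y_n),\qquad \Omega_n=A_1\cap\dots\cap A_n.$$

**(b) Extending the schedule.** This part is carried out only if $n=M_k$ for some $k$. Call a live block $i$, with pointer $f_{i,l}$, *exposed* if

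$$\mathbb P\Big(\Omega_n\cap\Big\{\max_{m\le n}\langle\tilde x_m,f_{i,l}\rangle>2^{-i-4}\varepsilon_i\Big\}\Big)>2^{-i-2}\delta. \tag{24}$$

If there is an exposed block, take the first one and turn it until it is no longer exposed. Finitely many turns suffice, since $f_{i,l}\rightharpoonup0$ as $l\to\infty$. The later blocks are discarded, so no live block remains exposed.

Now open block $k$, choosing $b_k$ so that

$$\mathbb P\Big(\max_{m\le n}\langle\tilde x_m,b_k\rangle>\varepsilon_k/8\Big)\le\delta/4. \tag{25}$$

This is possible because the admissible vectors $b_k$ include an infinite orthonormal sequence. Give each new cut a number $\rho_j\le\min_{m\le n}\gamma_m$ that satisfies (9).

This completes the construction. Let $C$ be the resulting set (11), and let $\{x_n\}$ be the true outputs of the method on $C$. Since $\Gamma\ne\emptyset$, they converge in norm almost surely.

The event $\Omega_\infty=\bigcap_n\Omega_n$ has probability at least $1-\delta/4$. On this event, (23) shows that $\tilde y_n$ satisfies all the inequalities added after it was computed. So $\tilde y_n\in C$, and hence $\tilde y_n=P_C\tilde a_n$. By induction, $x_n=\tilde x_n$ for all $n$ on $\Omega_\infty$.

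*Proof of (i).* Suppose that some block $i$ is turned infinitely often. Then (24) holds along a sequence of pairs with $n\to\infty$ and $l\to\infty$. Its left side is at most

$$\mathbb P(\Omega_n\setminus\Omega_\infty)+\mathbb P\Big(\sup_m\langle x_m,f_{i,l}\rangle>2^{-i-4}\varepsilon_i\Big).$$

The first term tends to zero. So does the second, because $\{x_m\}$ is almost surely relatively compact and $\langle\cdot,f_{i,l}\rangle\to0$ uniformly on compact sets. This contradicts (24). Thus every block is turned finitely often, and Lemma 3.3 gives (i).

*Proof of (ii).* Let $M_{k-1}<n\le M_k$, where $k\ge2$ is so large that $\mathbb P(\sup_m\|x_m\|>k)\le\delta/4$. No live block was exposed when block $k$ was opened. Using also (25), we find that with probability at least $1-\delta$,

$$\|x_n\|\le k,\qquad\langle x_n,b_k\rangle\le\frac{\varepsilon_k}8,\qquad\langle x_n,g_k\rangle\le\sum_{i\ge1}8\cdot2^{-i-4}=\frac12.$$

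On this event the second cut $\ell$ in (7), regarded as a function on $H$, satisfies $\ell(x_n)\ge3\varepsilon_k/8$.

If some $p\in\Gamma$ had $\|p-x_n\|\le\varepsilon_k/8$, then $\ell(p)\ge\varepsilon_k/8$. But (10) gives $\ell(p)\le\varepsilon_k^2(k+1)<\varepsilon_k/8$. Hence $d(x_n,\Gamma)\ge\varepsilon_k/8\ge\varphi_n$, by (22). □

### Consequences and sharpness

**Corollary 3.4.** *Let $H$ be separable and infinite-dimensional. The conclusions of Theorem 3.1, with $n$ counting evaluations, also hold in the following settings.*

(i) *The method evaluates a firmly nonexpansive mapping $T:H\to H$ and converges strongly whenever $T$ has a fixed point. Here $\Gamma$ is the fixed point set, and (4) is replaced by $v_{n+1}=Tv_n$.*

(ii) *The method evaluates a convex function $F$ and its $1$-Lipschitz gradient, and converges strongly whenever $F$ has a minimizer. Here $\Gamma=\operatorname{argmin}F$, and (4) is replaced by $v_{n+1}=v_n-\nabla F(v_n)$.*

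*Proof.* The mapping $Tx=P_C(x-e)$ is the proximity operator of the sum of $r$ and the indicator function of $C$. The corresponding Moreau envelope is

$$F(x)=r(Tx)+\tfrac12\|x-Tx\|^2.$$

Thus $T$ is firmly nonexpansive, $F$ is convex, and $\nabla F=I-T$ is $1$-Lipschitz. The fixed points of $T$ and the minimizers of $F$ both form the set $VI(C,e)$; see [3]. Each evaluation requires one projection onto $C$, so Theorem 3.1 applies with $\tau=1$. □

The next theorem shows that the problem in Theorem 3.1 cannot be required to have uniform constants or a unique solution.

**Theorem 3.5.** *Let $\Gamma\subset H$ be nonempty, closed and convex, and let $h_n\to p\in\Gamma$. Suppose that $S:H\to H$ satisfies $\|Sx-q\|\le\|x-q\|$ for all $x\in H$ and $q\in\Gamma$, and that every convergent orbit of $S$ has its limit in $\Gamma$. There are two procedures, using only $S$ and $\{h_n\}$, whose outputs always converge strongly to a point of $\Gamma$ and which have the following properties.*

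(A) *Suppose that for some $\alpha>0$ we have $d(S^nx,\Gamma)=O(n^{-\alpha})$ uniformly on each bounded set. Then the outputs of the first procedure eventually form an orbit of $S$.*

(B) *Suppose that $\Gamma=\{p\}$ and $\|S^nh_0-p\|=O(n^{-\alpha})$ for some $\alpha>0$. Then the $n$th output of the second procedure is $S^nh_0$ for all large $n$.*

*Proof.* Say that $v_0,\dots,v_n$ *passes test $k$* if

$$\|v_i-v_l\|\le k(l+1)^{-1/k}\qquad(0\le l\le i\le n).$$

The tests become weaker as $k$ increases. An orbit whose initial segments all pass one fixed test is Cauchy, and so converges to a point of $\Gamma$. Every orbit satisfies

$$\|v_i-v_l\|\le2d(v_l,\Gamma)\qquad(i\ge l). \tag{26}$$

(A) In round $k=1,2,\dots$, output $h_k,Sh_k,S^2h_k,\dots$ for as long as test $k$ is passed. At the first failure, begin the next round.

If some round never ends, the outputs converge to a point of $\Gamma$. Otherwise they converge to $p$, since those of round $k$ lie within $\|h_k-p\|$ of $p$. Under the hypothesis of (A), (26) and the boundedness of $\{h_k\}$ show that round $k$ cannot end when $k$ is large.

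(B) Put $v_n=S^nh_0$, and let $k_n$ be the least $k\ge1$ for which $v_0,\dots,v_n$ passes test $k$. Output the projection $x_n$ of $v_n$ onto the closed ball with centre $h_n$ and radius $1/k_n$.

The sequence $\{k_n\}$ is nondecreasing. If it is unbounded, then $x_n\to p$. If it is eventually constant, then $v_n\to v\in\Gamma$, and $x_n$ converges to a point of $[p,v]\subset\Gamma$. Under the hypothesis of (B), $\{k_n\}$ is bounded by (26), and $v_n-h_n\to0$. Hence $x_n=v_n$ for large $n$. □

**Remark 3.6.**

(i) Theorem 3.5 applies to the mapping (2) and the sequence (3). Neither procedure needs to know whether its additional hypothesis holds.

(ii) The identity mapping is demimetric. Any method for the common solution problem of [17] therefore restricts to a method for (1). If it always converges strongly, it is subject to Theorem 3.1, whatever inertial terms it uses.

(iii) Theorem 3.1 is also a general source of counterexamples to strong convergence. Suppose that a deterministic method achieves some fixed rate, even $d(x_n,\Gamma)=O(1/\log\log n)$ with a problem-dependent constant, on every problem with property (i) of the theorem. Then it fails to converge in norm on some solvable problem.

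(iv) Infinite dimension is necessary, because in finite dimension (2) itself converges strongly.

(v) We claim no lower bound for residuals or objective values, and we do not estimate the index from which (ii) of Theorem 3.1 holds. Methods with stronger access to $C$, such as exact projections onto its intersections with half-spaces, are outside Definition 2.2.

## 4. Numerical Example

We illustrate Theorem 3.5(B) with the variational inequality used in [17]. Let $H=\mathbb R^3$, $C=\{x:\langle x,(1,1,1)\rangle\le3\}$, $Gx=x/3$ and $\tau=1/2$. Then $\Gamma=\{0\}$, and $Sx=qx$ on $C$, where $q=31/36$.

Take $h_0=(1,0,0)$ and $\alpha_n=1/(n+2)$. Then

$$v_n=q^nh_0,\qquad h_n=\frac{1+q+\dots+q^n}{n+1}\,h_0.$$

Since $(l+1)q^{2l}\le(1-q^2)^{-1}<4$, the orbit always passes test $2$. Convexity of $l\mapsto q^l$ gives $\|h_n-v_n\|\le1/2$. Procedure (B) therefore returns $x_n=v_n$ for every $n$.

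Table 1: Distance to the solution, from the formulas above.

| $n$ | Anchored method (3) | Procedure (B) |
|---|---|---|
| 10 | $5.3\times10^{-1}$ | $2.2\times10^{-1}$ |
| 50 | $1.4\times10^{-1}$ | $5.7\times10^{-4}$ |
| 100 | $7.1\times10^{-2}$ | $3.2\times10^{-7}$ |
| 150 | $4.8\times10^{-2}$ | $1.8\times10^{-10}$ |

On this problem the loss caused by anchoring can be removed without giving up the general guarantee of strong convergence. By Theorem 3.1, no method in the sense of Definition 2.2 removes it on all problems in $\ell^2$.
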